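# Precision versus Degree in Decision Tree Prediction over Encrypted Real Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prediction protocol of Akavia et al., a server evaluates a polynomial on encrypted real features, and the client decrypts a vector of scores and keeps the label with the highest one. The polynomial is designed to approximate the tree, although the client needs only the position of the maximum. We determine how much degree this freedom saves, and what the saving costs in numerical precision.

Consider trees of depth $d\ge2$ with any number of features in $[-1,1]$, and samples at distance at least $\delta\le 1/2$ from every threshold. We prove that the worst-case degree of scores with the correct maximum is
$$\Theta\Big(\min\{2^d,1/\delta\}\cdot\big(1+|d-\log_2(1/\delta)|\big)\Big).$$
More generally, we determine the entire worst-case trade-off between the degree and the number of bits needed to read the scores, up to constant factors in both. The dependence on $1/\delta$ can drop from linear to logarithmic, but with at most $2^{0.99d}$ bits the degree remains $\Omega(d/\delta)$. The lower bounds hold for arbitrary real polynomials in the features.

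**Keywords:** homomorphic encryption · decision trees · threshold degree · rational approximation · lower bounds

## 1 Introduction

Homomorphic encryption for real numbers [6] lets a server add and multiply values that it cannot read. Such a server evaluates polynomials. Two parameters strongly affect its cost: the degree, which bounds the multiplicative depth from below, and the number of correct bits required in the result.

Decision trees fit this setting poorly, because they branch on comparisons. Akavia et al. [1] replace each comparison by a polynomial *soft-step function*. The server returns a weighted combination of the leaves, and the client outputs the label with the highest score. They prove that this label is correct on all samples that are $\delta$-far from the thresholds, provided that the soft-step is accurate enough. For depth $d$ their proof asks for error $2^{-2d}$ at each node, which standard approximations provide at total degree $O(d^2/\delta)$.

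The last step of this protocol leaves a freedom unused. Multiplying all scores by a positive number, even one that depends on the sample, does not change the client's output. The server may therefore use *rational* soft-steps and clear their denominators, and nobody ever has to divide. Rational functions approximate a step with degree logarithmic in $1/\delta$ [10]. However, a common denominator has a factor for every node of the tree, including the nodes that the sample never visits, and it can be extremely small.

This raises the question that we study. *If only the highest score matters, what is the least degree of the scores, and how precisely must they be read?*

**Our Contribution.** We answer both parts up to absolute constant factors, in the worst case over trees of depth $d\ge2$, for every margin $0<\delta\le1/2$. Say that scores have *precision* $B$ if, on all samples with margin $\delta$, they lie in $[-1,1]$ and the correct label leads by at least $2^{-B}$. For integers $0\le j\le d$ and $m\ge1$ put
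$$D_{j,m}=2^jm+\frac{d-j+2^{-m}}{\delta},\qquad B_{j,m}=2^j\,m\,(m+j).\tag{1}$$

1. *Construction:* for all $j,m$, every depth-$d$ tree has scores of degree $O(D_{j,m})$ and precision $O(B_{j,m})$ (Theorem 1).
2. *Optimality:* for one explicit tree with two labels and $2^d-1$ features, any scores of degree $D$ and precision $B$ satisfy $D=\Omega(D_{j,m})$ and $B=\Omega(B_{j,m})$ for some pair $j,m$ (Theorem 2). This is our main result.
3. *Unlimited precision:* the optimal degree is $\Theta(\min\{2^d,1/\delta\}(1+|d-\log(1/\delta)|))$, which is symmetric in the number of leaves and the inverse margin (Theorem 3 and Table 1).
4. *Limited precision:* with $B\le2^{0.99d}$ the degree is $\Omega(d/\delta)$. For $\delta\le4^{-d}$, reaching the optimal degree takes $\Theta(2^d\log^2(1/\delta))$ bits (Corollary 1).

| margin $\delta$ | earlier lower bound | earlier upper bound | this work |
|---|---|---|---|
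| $2^{-d/2}$ | $\Omega(2^{d/2})$ | $O(d\,2^{d/2})$ | $\Theta(d\,2^{d/2})$ |
| $2^{-d}$ | $\Omega(2^d)$ | $O(d\,2^d)$ | $\Theta(2^d)$ |
| $4^{-d}$ | $\Omega(2^d)$ | $O(2^d d\log d)$ | $\Theta(d\,2^d)$ |
| $2^{-2^d}$ | $\Omega(d\,2^d)$ | $O(4^d\log d)$ | $\Theta(4^d)$ |

**Table 1.** Worst-case degree with unlimited precision. The earlier bounds are direct consequences of the prior work discussed below.

**Our technique for the lower bound.** The difficulty is to charge a polynomial for all nodes of the tree, when each sample visits only $d$ of them. We first show that a low degree polynomial with the sign pattern of a small tree must be tiny near the thresholds. We then show that this effect doubles, on a logarithmic scale, at every level. The reason is that a polynomial which is tiny on one side of the root's threshold remains tiny just across it. The decay forced by the right subtree is thus inherited by samples that go left, where the left subtree forces further decay. We measure decay against weights chosen so that the losses at all levels have a bounded sum.

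**Scope.** Our model is a real polynomial in the features, whose coefficients may depend arbitrarily on the tree. It does not cover protocols that use discrete encodings of the features, such as [8], or that exploit modular arithmetic. Precision refers to the output. We do not bound intermediate precision or the number of gates, and we make no claim of practical speedup.

**Prior work on polynomial representations of trees.** Polynomials for a single encrypted comparison are studied in [7]. For whole trees, Sherstov's robust polynomials [14] give an approximation of degree $O(d/\delta)$. This is the endpoint $j=0$ of Theorem 1, and we claim no novelty for it.

For two labels, the degree in item 3 is the *threshold degree*. Clearing the denominators of Newman's approximants [10] is due to Beigel, Reingold and Spielman [3]. On a tree it gives $O(2^d\log d\cdot\log(1/\delta))$. Sherstov [15] proved this method optimal for a conjunction of two functions, which gives $\Omega(\log(1/\delta))$ at depth two. Counting sign changes along one feature gives $\Omega(\min\{2^d,1/\delta\})$, and the XOR lemma of O'Donnell and Servedio [11] adds such bounds over trees stacked one on another.

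Approximants whose numerator and denominator have different degrees appear in Sherstov [16], with a lower bound for disjunctions that charges the denominator once per argument. That result is the closest to ours in spirit, but a disjunction of $2^d$ independent tests is not a tree of depth $d$. Trade-offs between degree and weight are known for Boolean decision lists [2,13]. Recently, Bun and Juvekar [4] showed that a smooth function with the sign pattern of a quadrant, outside a small margin, has very small low-order Taylor coefficients. One of our two base cases (Lemma 4) is a version of their statement. See [5] for further background.

## 2 Preliminaries

This section fixes the model and recalls the facts from potential theory that we use.

### 2.1 Terminology and notations

Throughout, $0<\delta\le1/2$, $\log$ is to base two, and degree means total degree. Implied constants are absolute unless stated otherwise. We write $I_0$ for the indicator function of $[0,\infty)$, and
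$$E=[-1,-\delta]\cup[\delta,1],\qquad \rho(y)=|y|-\delta\quad(y\in E).$$

### 2.2 Decision Trees and Score Polynomials

A decision tree $\mathsf T$ has $k$ features and $L\ge2$ labels. Each internal node $v$ holds a feature $i_v$ and a threshold $\theta_v\in[-1,1]$. A sample $x\in[-1,1]^k$ moves right at $v$ if $z_v=x_{i_v}-\theta_v$ is nonnegative, and left otherwise. The label of the leaf that it reaches is $\mathsf T(x)$. Following [1], we consider samples with a margin at all nodes:
$$X_\delta(\mathsf T)=\{x\in[-1,1]^k:\ |z_v|\ge\delta\text{ for every internal node }v\}.$$

**Definition 1 (Score polynomial).** *A vector $P=(P_1,\dots,P_L)$ of real polynomials is a* score polynomial *for $\mathsf T$ with* precision *$B\ge1$ if, for every $x\in X_\delta(\mathsf T)$,*
$$\max_\ell|P_\ell(x)|\le1\qquad\text{and}\qquad P_{\mathsf T(x)}(x)-P_\ell(x)\ge2^{-B}\ \text{ for all }\ell\ne\mathsf T(x).$$
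*Its degree is $\max_\ell\deg P_\ell$.*

Errors smaller than $2^{-B-1}$ in such scores do not affect the prediction. By compactness, every polynomial vector whose unique maximum is correct on $X_\delta(\mathsf T)$ has finite precision after scaling.

When the labels are $\pm1$, a polynomial $P$ *sign-represents* $\mathsf T$ on a set $X$ if $\mathsf T(x)P(x)>0$ on $X$.

### 2.3 Growth of Polynomials

Let $K$ be a finite union of nondegenerate compact intervals. Its Green function $G_K$ is continuous on $\mathbb C$, zero on $K$, harmonic off $K$, and equals $\ln|z|+O(1)$ at infinity. The Bernstein–Walsh inequality [12] states that a complex polynomial $p$ of degree at most $D$ satisfies
$$\ln|p(z)|\le\ln\max_K|p|+D\,G_K(z)\qquad(z\in\mathbb C).\tag{2}$$
We also use the maximum principle for subharmonic functions, such as $\ln|p|$.

We have $G_{[-1,1]}(\cosh\theta)=|\mathrm{Re}\,\theta|$, so $G_{[-1,1]}(y)\le\ln(2y)$ for $y\ge1$. Other intervals follow by an affine change of variable. Since $G_E(z)=\frac12G_{[\delta^2,1]}(z^2)$, we get $G_E(z)=|\mathrm{Re}\,\theta|$ where $\sinh^2\theta=(\delta^2-z^2)/(1-\delta^2)$. From $|\mathrm{Re}\,\theta|\le|\sinh\theta|$ it follows that
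$$G_E(z)\le2(|z|+\delta).\tag{3}$$

## 3 Prediction with Rational Soft-Step Functions

Our construction uses rational soft-steps on the top $j$ levels of the tree and polynomials below them. The parameter $m$ controls how many scales near each threshold are handled by the denominator. Section 3.1 builds the soft-step and Section 3.2 assembles the scores.

### 3.1 A Soft-Step with a Controlled Denominator

We need two standard polynomials. The first is a *ramp*: for every real $n\ge1$ there is an odd polynomial $g_n$ of degree $O(n)$ with
$$\tfrac1{10}\min\{1,nz\}\le g_n(z)\le\min\{1,nz\}\qquad(0\le z\le2).\tag{4}$$
To obtain it, take an odd integer $N\in[n,3n]$, let $C_N$ be the Chebyshev polynomial, and put $g_n(z)=\frac1N\int_0^z(C_N(t/2)/t)^2\,dt$. Since $|C_N(t/2)|=|\sin(N\arcsin(t/2))|$, the integrand is at most $\min\{N^2/4,t^{-2}\}$ on $[0,2]$ and at least $N^2/\pi^2$ on $[0,1/N]$. This gives Equation 4.

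The second is the *amplifier* $M_N(y)=\Pr[\mathrm{Bin}(N,y)>N/2]$ for odd $N$. It has degree at most $N$ and maps $[0,1]$ into itself. By Hoeffding's inequality it is within $e^{-N/5000}$ of $I_0(y-\frac12)$ for $y\in[0,1]$ with $|y-\frac12|\ge\frac1{100}$.

Write $n_i=\max\{1,2^{-i}/\delta\}$.

**Lemma 1.** *For integers $h\ge1$ and $1\le\mu\le\nu$ there are polynomials $p,q$ with $\deg q=O(h\mu n_\nu)$ and $\deg p\le\deg q+O(hn_\mu)$ such that, for $\delta\le|z|\le2$,*
$$2^{-O(h\mu\nu)}\le q(z)\le1,\qquad 0\le\frac{p(z)}{q(z)}\le1,\qquad\Big|\frac{p(z)}{q(z)}-I_0(z)\Big|\le\frac{2^{-h}}{16}.$$

*Proof.* Put $\zeta=g_{n_\nu}(z)$ and $t_i=2^in_\nu\delta/10$, so that $2^{-\nu}/10\le t_0\le1/10$. Define
$$r(z)=g_{n_\mu}(z)+\sum_{i=0}^{\mu+3}\frac{\zeta t_i}{\zeta^2+t_i^2},\qquad q_0(z)=\prod_{i=0}^{\mu+3}\frac{\zeta^2+t_i^2}{1+t_i^2}.$$
The function $r$ is odd. We claim that $\frac1{10}\le r\le5$ on $[\delta,2]$.

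All terms are nonnegative there, and the sum over $i$ is at most $\sum_i\min\{\zeta/t_i,t_i/\zeta\}\le4$. This gives the upper bound. If $z\ge2^\mu\delta$, the first term is at least $\frac1{10}$. Otherwise Equation 4 gives $t_0\le\zeta\le10\cdot2^\mu t_0\le2t_{\mu+3}$. Hence $t_i\le\zeta\le2t_i$ for some $i$, and that term is at least $\frac25$.

Each factor of $q_0$ lies in $[t_0^2/2,1]$, so $2^{-O(\mu\nu)}\le q_0\le1$. Moreover $\deg q_0=O(\mu n_\nu)$, and $rq_0$ is a polynomial of degree at most $\deg q_0+O(n_\mu)$. Take $q=q_0^N$ and $p=q\cdot M_N(\frac12+\frac r{10})$ for a large enough odd $N=O(h)$. □

### 3.2 The Prediction Algorithm

Fix $j$ and $m$. An internal node $v$ at depth $j-h$, where $1\le h\le j$, receives the pair $(p_v,q_v)$ of Lemma 1 with parameters $h$, $\mu=m+h$ and $\nu=2m+j$.

The *frontier* consists of the nodes at depth $j$ and the leaves of smaller depth. A frontier node $u$ receives a polynomial vector $S_u$ of degree $O((d-j)/\delta)$ that is within $\frac1{16}$, in each coordinate, of the 1-hot encoding of the label computed by its subtree. Lemma 2 below supplies it.

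**Algorithm 1** Hybrid Tree Prediction. The scores are the vector $P$ returned at the root.

```
function Scores(v, x)
    if v is a frontier node then
        return (S_v(x)/2, 1)
    (P_r, Q_r) ← Scores(v.right, x)
    (P_l, Q_l) ← Scores(v.left, x)
    p ← p_v(z_v);  q ← q_v(z_v)
    P ← p·Q_l·P_r + (q − p)·Q_r·P_l
    Q ← q·Q_l·Q_r
    return (P, Q)
```

The algorithm only adds and multiplies. It can replace the server's computation in the prediction protocol of [1], with the client still decrypting and taking a maximum.

**Theorem 1 (Construction).** *Let $\mathsf T$ have depth at most $d$, and let $0\le j\le d$ and $m\ge1$ be integers. Algorithm 1 computes a score polynomial for $\mathsf T$ of degree $O(D_{j,m})$ and precision $O(B_{j,m})$.*

*Proof.* By induction, $Q=\prod_vq_v(z_v)$ over the internal nodes of depth less than $j$, and
$$2P/Q=\sum_u\omega_uS_u .$$
Here $u$ ranges over the frontier, and $\omega_u$ is the product along the path to $u$ of $p_v/q_v$ for right turns and $1-p_v/q_v$ for left turns.

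We first bound the precision. On $X_\delta(\mathsf T)$ the $\omega_u$ are nonnegative and sum to one. The node reached by $x$ has weight at least $1-\sum_h2^{-h}/16\ge\frac{15}{16}$. So $2P/Q$ is within $\frac18$ of the 1-hot encoding of $\mathsf T(x)$. As $0<Q\le1$, all scores lie in $[-1,1]$ and the correct one leads by at least $3Q/8$. Furthermore,
$$\log(1/Q)\le\sum_{h=1}^j2^{j-h}\cdot O\big(h(m+h)(2m+j)\big)=O(B_{j,m}).$$

We next bound the degree. We have
$$\deg Q\le\sum_{h=1}^j2^{j-h}\cdot O\big(h(m+h)n_{2m+j}\big)=O\big(2^jm+m4^{-m}/\delta\big).$$
The degree of $Q\omega_u$ exceeds $\deg Q$ by at most $\sum_{h\le j}O(hn_{m+h})=O(j^2+2^{-m}/\delta)$. Adding $\deg S_u$ gives $O(D_{j,m})$. □

The remaining lemma is Sherstov's robust approximation [14], specialized to trees. We include the short argument.

**Lemma 2.** *For every tree $\mathsf T$ of depth at most $d'$ there is a polynomial vector of degree $O(d'/\delta)$ that is within $\frac1{16}$, in each coordinate, of the 1-hot encoding of $\mathsf T(x)$ on $X_\delta(\mathsf T)$.*

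*Proof.* Assume $d'\ge1$. For a suitable constant $N$, the odd polynomial $\psi=2M_N(\frac12+\frac12g_{1/\delta})-1$ has degree $O(1/\delta)$ and maps $[\delta,2]$ into $[0.9,1]$. Fix a leaf. For the nodes $v$ on its path put $y_v=\psi(\pm z_v)$, with signs chosen so that the leaf is reached exactly when all $y_v$ are positive. The indicator of the leaf is then $F(1)$, where
$$F(\tau)=\prod_v\frac12\Big(1+\frac{y_v}{\sqrt{1-\tau(1-y_v^2)}}\Big).$$
Since $0\le1-y_v^2\le\frac14$, the function $F$ is analytic and bounded by $2^{d'}$ on $|\tau|\le2$. Its $n$-th Taylor coefficient is therefore at most $2^{d'-n}$ in absolute value. That coefficient is a polynomial of degree at most $d'+2n$ in the $y_v$. Keeping the terms $n\le2d'+4$ approximates $F(1)$ within $2^{-d'}/16$. Now sum over the leaves of each label. □

## 4 Optimality among All Polynomials

In this section we show that no polynomial improves on Algorithm 1 in the worst case, beyond constant factors. Section 4.1 reduces the theorem to two families of trees. Section 4.2 treats both families using a notion of gain, whose properties are proved in Sections 4.3–4.4.

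### 4.1 The Lower Bound

All trees in this section have labels $\pm1$ and thresholds zero, so their samples range over $E^k$. Let $\mathsf F_d$ be the complete tree of depth $d$ in which every internal node tests its own feature, left leaves are labeled $-1$, and right leaves are labeled $+1$.

**Theorem 2 (Optimality).** *There is an absolute constant $C$ such that the following holds for all $d\ge2$ and $0<\delta\le1/2$. If $\mathsf F_d$ has a score polynomial of degree $D$ and precision $B$, then $D_{j,m}\le CD$ and $B_{j,m}\le CB$ for some integers $0\le j\le d$ and $m\ge1$.*

We use two base trees. The tree $\mathsf{AND}$ has depth two and outputs $+1$ exactly when both of its features are positive. The tree $\mathsf{PAR}_a$ has depth $a$ and outputs the product of the signs of its $a$ features.

For a tree $\mathsf G$, let $\mathsf G^{(0)}=\mathsf G$. Let $\mathsf G^{(i)}$ consist of a root testing a new feature, above two copies of $\mathsf G^{(i-1)}$ on disjoint features.

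**Lemma 3.** *The following holds for a sufficiently small absolute constant $\alpha>0$. Let $a,D\ge1$ and $j\ge0$ be integers, and let*
$$\delta/\alpha\le s\le\min\{1/2,\ \alpha a/D\}.$$
*Let $\mathsf G=\mathsf{PAR}_a$, or let $\mathsf G=\mathsf{AND}$ and assume $\delta\le2^{-72a}s$. Suppose that $P$ has degree at most $D$, sign-represents $\mathsf G^{(j)}$ on $E^k$, and satisfies $\max|P|\le e^b\min|P|$ there. Then*
$$D\ge\frac{2^ja}{34}\qquad\text{and}\qquad b\ge\frac{2^ja}{576}\,\ln\frac{2^ja}{Ds}.$$

*Proof (of Theorem 2).* Half the difference of the two scores sign-represents $\mathsf F_d$, with absolute value in $[2^{-B-1},1]$. Every tree of depth at most $d$ with zero thresholds is obtained from $\mathsf F_d$, as a function, by replacing features with features, their negatives, or the constants $\pm1$. So every such tree has a sign-representation of degree at most $D$ with $b\le2B$. Put $\eta=\delta D$ and $\eta_0=\min\{\alpha^2,2^{-144}\}$.

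*Case $\eta\le\eta_0$.* Take $s=\delta/\sqrt\eta$ and $a=\lfloor\log(1/\eta)/144\rfloor\ge1$. Then $\delta/s=Ds=\sqrt\eta\le\min\{\alpha,2^{-72a}\}$, so Lemma 3 applies to $\mathsf{AND}^{(d-2)}$. With $m=\lceil\log(1/\eta)\rceil=\Theta(a)$ it gives
$$D=\Omega(2^dm),\qquad B=\Omega\big(2^dm(m+d)\big).$$
Also $2^{-m}/\delta\le D$. So the pair $(d,m)$ is as required.

*Case $\eta>\eta_0$.* Take $a=\lceil\eta/\alpha^2\rceil$, so that $a/\delta=O(D)$. If $a\ge d$, the pair $(0,1)$ is as required.

The same pair works if $\delta>\alpha/2$, because $D\ge d$. Indeed, if $P$ sign-represents $\mathsf{PAR}_d$, then $\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_dP(\sigma)>0$, so some monomial of $P$ is odd in all $d$ variables.

Otherwise $a<d$ and $s=\delta/\alpha\le1/2$. We have $Ds=\eta/\alpha\le\alpha a$, so Lemma 3 applies to $\mathsf{PAR}_a^{(j)}$ with $j=d-a$. It gives $D=\Omega(2^j)$ and $B=\Omega(2^j(j+1))$. Since $(d-j)/\delta=O(D)$, the pair $(j,1)$ is as required. □

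### 4.2 From Gain to Degree and Precision

Fix the degree bound $D$, and put $\kappa=e^5$ and $\lambda=\kappa^3$. For a scale $s>0$ define two weights on $E$:
$$w_s(y)=1+\Big(\frac{\rho(y)}s\Big)^{1/3},\qquad \overline w_s(y)=1+\kappa\Big(\frac{\rho(y)}s\Big)^{1/3}.$$
They satisfy $1\le w_s\le\overline w_s\le\kappa w_s$, and
$$\overline w_s(y')\le w_s(y)\quad\text{whenever }\rho(y')\le\rho(y)/\lambda.\tag{5}$$

A *weighted tree* is a tree together with a compact set $X\subseteq E^k$, and an exponent $a_v>0$ and a scale $s_v>0$ for each feature $v$. Put $W(x)=\prod_vw_{s_v}(x_v)^{a_v}$, and define $\overline W$ likewise from $\overline w$.

**Definition 2 (Gain).** *A weighted tree has* gain *$\gamma$ if, for every polynomial $P$ of degree at most $D$ that sign-represents it on $X$,*
$$|P|\le W\text{ on }X\quad\Longrightarrow\quad|P|\le e^{-\gamma}\,\overline W\text{ on }X.$$

Near the thresholds both weights are close to one. A large gain thus forces every such polynomial to be small there.

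We weight the base trees as follows, with scale $s$ for all features.

- For $\mathsf{AND}$, both exponents are $a$ and $X=E^2$.
- For $\mathsf{PAR}_a$, all exponents are $1$ and $X$ consists of the points of $E^a$ whose coordinates have equal absolute values.

When two copies of a weighted tree are placed under a new root, they keep their weights, and the new set is $E\times X\times X$.

*Proof (of Lemma 3).* Give the root of each copy of $\mathsf G^{(i)}$, for $i\ge1$, exponent $2^ia$ and scale $s_i=2^{i/2}s$. Put $s_0=s$ and
$$\gamma_i=2^ia\Big(1-26\alpha^{1/3}\sum_{l=1}^i2^{-l/6}\Big).$$
The sum is less than $9$, so $2^{i-1}a\le\gamma_i\le2^ia$ for small $\alpha$.

*The degree.* We show by induction on $i\le j$ that $\mathsf G^{(i)}$ has gain $\gamma_i$ and that $D\ge2^ia/34$.

For $i=0$ the gain is given by Lemma 4. For $i\ge1$, the previous degree bound gives $s_i\le2^i\alpha a/D\le68\alpha\le1/2$. Also $Ds_i\le2^ia$ and $\delta/s_i\le\alpha2^{-i/2}$. So Lemma 5 gives gain $2\gamma_{i-1}-26\cdot2^ia\,(\delta/s_i)^{1/3}\ge\gamma_i$.

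To deduce the degree bound, fix features of $P$ to obtain a sign-representation $P'$ of $\mathsf G^{(i)}$. Scale it so that $\max_X|P'|/W=1$, and let $x$ attain the maximum. Consider the line
$$x(t)_v=\mathrm{sign}(x_v)\big(\delta+t\rho(x_v)\big),$$
which lies in $X$ for $0\le t\le1$. By the gain and Equation 5, $|P'(x(t))|\le e^{-\gamma_i}|P'(x)|$ for $0\le t\le1/\lambda$. Equation 2 at $t=1$ gives $\gamma_i\le D\ln(4\lambda)\le17D$. This completes the induction.

*The precision.* Put $A=2^ja$ and $R=(A/(Ds_j))^{1/2}$. Then $R\ge\alpha^{-1/2}$ and $R^4\ge A/(Ds)$, so it suffices to prove
$$b\ge A\ln R/144.\tag{6}$$
Scale $P$ so that $\max_X|P|/W=1$, and let $x$ attain the maximum. Since $|P(\delta,\dots,\delta)|\le1$, we have $\ln W(x)=\ln|P(x)|\le b$.

Call a feature $v$ *far* if $\rho(x_v)\ge Rs_v$. Call it *near* if it is not far and $|x_v|\le2\lambda\delta$. Call all other features *free*. Each far feature contributes at least $a_v\ln R/3$ to $\ln W(x)$. So Equation 6 holds if the far exponents sum to at least $A/40$. Assume from now on that they do not.

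Let $x(t)$ now be obtained from $x$ by multiplying the free coordinates by $t$, and put $f(t)=P(x(t))/P(x)$. Thus $\deg f\le D$ and $f(1)=1$. We bound $f$ on a short interval and on a large disc.

First let $t\in J=[1/(2\lambda),1/\lambda]$. The features of a parity block all fall in the same class, so $x(t)\in X$. We split $\ln(\overline W(x(t))/W(x))$ by class.

- The free features contribute at most $0$, by Equation 5.
- The far features contribute at most $(A/40)\ln\kappa=A/8$.
- The exponents sum to at most $2A$ over the base trees, and to $A$ on each level above them. So, for small $\alpha$, the near features contribute at most
$$\kappa(2\lambda)^{1/3}\sum_va_v(\delta/s_v)^{1/3}\le11\kappa(2\lambda\alpha)^{1/3}A\le A/8.$$

Since the gain is at least $A/2$, we obtain $|f|\le e^{-A/4}$ on $J$.

Next, every free coordinate has absolute value at most
$$\tau=2Rs_j=\frac{2A}{DR}\le\frac{68}R\le\frac12.$$
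Hence $x(t)\in E^k$ and $|f(t)|\le e^b$ for real $t$ with $1\le|t|\le1/\tau$. Apply Equations 2 and 3 to $f(z/\tau)$, with $\tau$ in place of $\delta$. For complex $|t|\le R$ this gives
$$\ln|f(t)|\le b+4D\tau R=b+8A.$$

Finally, $G_J(t)\ge\ln|t|$ by Equation 2 for the polynomial $t$, and $G_J(1)\le\ln(8\lambda)\le18$. The maximum principle on $\{|t|<R\}\setminus J$ yields
$$\ln|f(t)|\le-\frac A4+(b+9A)\frac{G_J(t)}{\ln R}.$$
At $t=1$ this gives $b\ge A\ln R/72-9A$, which implies Equation 6 for small $\alpha$. □

### 4.3 Creating and Doubling the Gain

The next two lemmas use the one-variable estimates of Lemma 6. In the case of $\mathsf{AND}$, the decay of the Taylor coefficients is the phenomenon found in [4]. We derive it with the maximal-term method of Wiman and Valiron (see [9]).

**Lemma 4 (Base trees).** *Let $a\ge1$ be an integer, $e^{12}\delta\le s\le1/2$ and $Ds\le a$. Then $\mathsf{PAR}_a$ has gain $a$. If $\delta\le2^{-72a}s$, then $\mathsf{AND}$ has gain $a$ as well.*

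*Proof.* Let $P$ be a sign-representation of degree at most $D$ with $|P|\le W$ on $X$. If $|y|\ge e^{-10}s$, then $\rho(y)\ge e^{-12}s$, and so
$$\overline w_s(y)/w_s(y)\ge(1+e)/(1+e^{-4})\ge e.$$
For both trees, therefore, $W\le e^{-a}\overline W$ at every point of $X$ that has such a coordinate. It remains to show $|P|\le e^{-a}$ at the points of $X$ whose coordinates are all at most $e^{-10}s$ in absolute value.

*Parity.* Put $f(t)=\sum_{\sigma\in\{\pm1\}^a}\sigma_1\cdots\sigma_aP(t\sigma)$. Only monomials that are odd in every variable survive, so $t^a$ divides $f$. Lemma 6(i), applied to each summand, gives $|f|\le2^ae^{9a}$ on $|t|\le2s$. By Schwarz's lemma, $|f(t)|\le(e^9|t|/s)^a$ there. For $\delta\le t\le e^{-10}s$ we conclude that $\sum_\sigma|P(t\sigma)|=f(t)\le e^{-a}$.

*Conjunction.* Applying Lemma 6(i) in each variable in turn gives $|P(z,z')|\le e^{18a}$ for complex $|z|,|z'|\le s$. By Cauchy's estimates,
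$$P(su,su')=e^{18a}\sum_{i,l\ge0}c_{il}\,u^iu'^l,\qquad|c_{il}|\le1.$$
Put $n=12a$ and $\varphi(i)=\max\{n-i,0\}^2$. Choose $(i,l)$ to maximize $|c_{il}|\,8^{\varphi(i)+\varphi(l)}$. We claim that $i\ge n$ or $l\ge n$.

Suppose not, and put $u=8^{-2(n-i)}$ and $u'=8^{-2(n-l)}$. Both $su$ and $su'$ lie in $[\delta,1]$. For every integer $i'\ge0$,
$$\varphi(i')-\varphi(i)+2(n-i)(i'-i)\ge|i'-i|,$$
since the left side equals $(i'-i)^2$ for $i'\le n$ and is at least $(n-i)(i'-i)$ for $i'>n$. The same holds for $l$. Maximality then gives
$$|c_{i'l'}|\,u^{i'}u'^{l'}\le8^{-|i'-i|-|l'-l|}\,|c_{il}|\,u^iu'^l.$$
Over all $(i',l')\ne(i,l)$ these powers of $8$ sum to at most $(9/7)^2-1<1$. So at the four points $(\pm su,\pm su')$ the sign of $P$ is the sign of a single monomial. The product of these four signs is $+1$, whereas for $\mathsf{AND}$ it is $-1$. This proves the claim.

The maximum is therefore at most $8^{n^2}$. For $i',l'\le n/4=3a$ we have $\varphi(i')+\varphi(l')\ge9n^2/8$, and so $|c_{i'l'}|\le8^{-n^2/8}\le e^{-30a}$. Now let $|u|,|u'|\le e^{-10}$. These terms contribute at most $4e^{-30a}$ to the sum, and the remaining terms at most $8e^{-30a}$. Hence $|P(su,su')|\le12e^{-12a}\le e^{-a}$. □

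**Lemma 5 (Doubling).** *Let a weighted tree have gain $\gamma\ge0$. Place two copies of it under a new root of exponent $a$ and scale $s$, where $\gamma\le a$, $\delta\le s\le1/2$ and $Ds\le a$. The resulting tree has gain $2\gamma-26a(\delta/s)^{1/3}$.*

*Proof.* Write $\beta=26a(\delta/s)^{1/3}$. Let $y$ be the root feature, and let $x$ and $x'$ be the features of the right and left copies. Let $P$ be a sign-representation of degree at most $D$ with
$$|P(y,x,x')|\le w_s(y)^a\,W(x)\,W(x').$$
For fixed $y\in[\delta,1]$ and $x'\in X$, the polynomial $P(y,\cdot,x')$ sign-represents the right copy. So, for all $x,x'\in X$, the univariate polynomial
$$p(y)=\frac{P(y,x,x')}{\overline W(x)\,W(x')}$$
satisfies $|p|\le e^{-\gamma}w_s^a$ on $[\delta,1]$. It also satisfies $|p|\le w_s^a$ on $E$, because $W\le\overline W$. Lemma 6(ii) now gives, for *all* $y\in E$,
$$|P(y,x,x')|\le e^{-\gamma+\beta}\,\overline w_s(y)^a\,\overline W(x)\,W(x').$$
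For $y\in[-1,-\delta]$, the polynomial $P(y,x,\cdot)$ sign-represents the left copy. Applying the gain of that copy to the last bound yields
$$|P(y,x,x')|\le e^{-2\gamma+\beta}\,\overline w_s(y)^a\,\overline W(x)\,\overline W(x').$$
The same argument for $P(-y,x',x)$ gives this bound when $y\in[\delta,1]$. □

### 4.4 Crossing a Threshold

It remains to show that smallness on one side of a threshold carries over to the other side. This is where the exponent $1/3$ in the weights is used: being less than $1/2$, it admits a positive harmonic majorant on a slit disc.

**Lemma 6.** *Let $\delta\le s\le1/2$ and $Ds\le a$. Let $p$ be a complex polynomial of degree at most $D$ with $|p|\le w_s^a$ on $E$.*

*(i) For complex $|z|\le2s$ we have $|p(z)|\le e^{9a}$.*

*(ii) If also $|p|\le e^{-\gamma}w_s^a$ on $[\delta,1]$, where $0\le\gamma\le a$, then $|p|\le e^{-\gamma+26a(\delta/s)^{1/3}}\,\overline w_s^{\,a}$ on $E$.*

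*Proof.* (i) Let $\Omega$ be the complex plane without the real rays $|y|\ge\delta$. Using the principal branch, put
$$H(z)=2as^{-1/3}\,\mathrm{Re}\,(\delta^2-z^2)^{1/6}.$$
This function is harmonic on $\Omega$, extends continuously to $\mathbb C$, and tends to infinity with $|z|$. On the rays it equals $\sqrt3\,as^{-1/3}(y^2-\delta^2)^{1/6}$, which increases with $|y|$.

For $y\in E$ we have $\ln|p(y)|\le a(\rho(y)/s)^{1/3}\le H(y)$. For real $|y|>1$, Equation 2 gives
$$\ln|p(y)|\le H(1)+DG_E(y)\le H(y)+DG_E(y).$$
So $\ln|p|-DG_E-H$ is subharmonic on $\Omega$, is nonpositive on the rays, and tends to $-\infty$ at infinity. It is therefore nonpositive everywhere. For $|z|\le2s$ we have $DG_E(z)\le6a$ by Equation 3, and $H(z)\le2\cdot5^{1/6}a\le3a$.

(ii) Let $U=\{|z-\delta|<s\}\setminus[\delta,\delta+s]$ and $H_1(z)=2\,\mathrm{Re}\,((\delta-z)/s)^{1/3}$. This function is harmonic on $U$ and continuous on its closure, where
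$$(|z-\delta|/s)^{1/3}\le H_1(z)\le2(|z-\delta|/s)^{1/3}.$$
The inequality $\ln|p|\le-\gamma+10aH_1$ holds on the slit by hypothesis, and on the circle by part (i) and $\gamma\le a$. So it holds on $U$. For $y\in E$ with $|y-\delta|\le s$ we obtain
$$\ln|p(y)|\le-\gamma+20a\,(|y-\delta|/s)^{1/3}.\tag{7}$$
Equation 7 also holds for $y\in E$ with $|y-\delta|>s$, because $\ln|p(y)|\le a(|y-\delta|/s)^{1/3}$ and $\gamma\le a$.

Put $u=(\rho(y)/s)^{1/3}$. Use $|y-\delta|\le\rho(y)+2\delta$ in Equation 7, and combine the result with $\ln|p(y)|\le a\ln(1+u)$. This gives
$$\ln|p(y)|\le-\gamma+26a(\delta/s)^{1/3}+a\min\{20u,\ 1+\ln(1+u)\}.$$
For $u\le\frac1{20}$ we have $e^{20u}\le1+35u$, and for $u\ge\frac1{20}$ we have $e(1+u)\le1+38u$. So the minimum is at most $\ln(1+\kappa u)=\ln\overline w_s(y)$. □

## 5 The Optimal Degree and Its Price

We now read off the consequences of Theorems 1 and 2, first without a limit on the precision and then with one.

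### 5.1 Unlimited Precision

**Theorem 3 (Optimal degree).** *Let $d\ge2$, $0<\delta\le1/2$, and*
$$\Delta=\min\{2^d,1/\delta\}\cdot\big(1+|d-\log(1/\delta)|\big).$$
*Every tree of depth at most $d$ has a score polynomial of degree $O(\Delta)$. Every score polynomial for $\mathsf F_d$ has degree $\Omega(\Delta)$.*

*Proof.* By Theorems 1 and 2 it suffices to show $\Delta/2\le\min_{j,m}D_{j,m}\le3\Delta$. Put $u=|d-\log(1/\delta)|$, and note that $2^r\ge(1+r)/2$ for all real $r$.

Suppose $2^d\le1/\delta$. The choice $j=d$, $m=1+\lfloor u\rfloor$ gives $D_{j,m}\le2\Delta$. Conversely, if $j<d$ then $D_{j,m}\ge1/\delta=2^{d+u}\ge\Delta/2$. If $j=d$ then $D_{j,m}=2^d(m+2^{u-m})\ge\Delta/2$.

Suppose $2^d>1/\delta$. The choice $j=\lfloor\log(1/\delta)\rfloor$, $m=1$ gives $D_{j,m}\le3\Delta$. Conversely, with $r=j-\log(1/\delta)\le u$, we have $D_{j,m}\ge(2^r+u-r)/\delta\ge\Delta/2$. □

Consider real arithmetic circuits of unrestricted size in which linear combinations are free. Those of multiplicative depth $r$ compute exactly the polynomials of degree at most $2^r$. In this model the worst-case multiplicative depth of prediction is therefore $\log\Delta$, up to an additive constant.

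### 5.2 Limited Precision

**Corollary 1.** *Let $d\ge2$ and $0<\delta\le1/2$, and consider score polynomials for $\mathsf F_d$ of degree $D$ and precision $B$.*

*(a) We have $D\ge(d-\log(CB))/(C\delta)$, with $C$ as in Theorem 2. If $B\le2^{0.99d}$, then $D=\Omega(d/\delta)$.*

*(b) If $\delta\le4^{-d}$ and $D\le c\Delta$, then $B=\Omega_c(2^d\log^2(1/\delta))$. For such $\delta$, degree $O(\Delta)$ is attained with precision $O(2^d\log^2(1/\delta))$.*

*Proof.* Let $(j,m)$ be given by Theorem 2.

(a) We have $2^j\le CB$ and $(d-j)/\delta\le CD$, which gives the first claim. The second follows when $d$ exceeds a constant. For bounded $d$, both $B$ and $m$ are bounded, and $CD\ge2^{-m}/\delta$.

(b) Here $\Delta=O(\delta^{-1/2}\log(1/\delta))$, so $D_{j,m}=O_c(\delta^{-2/3})$. For $\delta$ below a constant depending on $c$, this forces $j=d$ and $m\ge\frac14\log(1/\delta)$. The bound follows from $B_{j,m}\le CB$. For larger $\delta$ the depth is bounded, and $B\ge1$ suffices. The last claim is Theorem 1 with $j=d$ and $m=1+\lfloor\log(1/\delta)-d\rfloor$. □

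## 6 Conclusions

We determined, up to constant factors and in the worst case over trees, the trade-off between degree and output precision for polynomial scores on real features with a margin. For shallow trees and small margins, decoding by the maximum reduces the dependence on $1/\delta$ from linear to logarithmic. For deep trees, saving more than a constant factor over $d/\delta$ takes a number of bits exponential in the depth. In that regime, the choice made in [1] to approximate the tree loses nothing in the order of the best possible degree, unless the precision is enormous.

Our hard tree has a separate feature at each node, and our proof uses all real samples with the given margin. The trade-offs for a bounded number of features, and for features restricted to a grid, remain open.
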